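\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Long-term Causal Inference Under Persistent Confounding\\ Without Markov or Completeness Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short experiment can be combined with long-term observational data to learn a long-term treatment effect. When the unobserved confounders are persistent, existing proxy methods need exclusion restrictions, typically a Markov property of the short-term outcomes, together with completeness conditions. We show that neither is needed once a single binary outcome is followed in continuous time, over a window of any length. The outcome may depend on its entire past, its whole path may affect the long-term outcome, and the confounder may be infinite-dimensional. Besides bounded positive hazards, we impose only continuity on the dynamics: a vanishingly short spell has a vanishing effect. Each unit's latent \emph{churn}, the product of its two transition hazards, can then be used as if it were observed. The long-term effect is identified whenever churn distinguishes the values of the confounder, and a condition of this kind is necessary. For finitely many types, we give a closed-form estimator whose rate approaches $n^{-1/2}$ for smooth dynamics. For continuous confounders and a $\beta$-smooth propensity score, we prove that the minimax rate is exactly $(\log n)^{-\beta/2}$.
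\end{abstract}

\section{Introduction}

A job training program is judged by employment years later, but the experiment that evaluates it may last only months. Administrative records cover the longer horizon, but the people in them chose whether to enroll. Athey, Chetty and Imbens (2020) combine the two sources by assuming that adjustment for the short-term potential outcomes removes confounding. This generally fails under \emph{persistent confounding}, where an unobserved trait affects enrollment, the short-term outcomes and the long-term outcome alike.

Imbens, Kallus, Mao and Wang (2025) address this problem by splitting the short-term outcomes into early, middle and late groups and using the early and late ones as proxies. They need three conditions. First, given the middle group and the confounder, the early outcomes must be independent of everything later. Second, the proxies must be complete for the confounder. Third, a bridge function must exist. These conditions are demanding even in the job training example. The first typically fails if work experience accumulates. The second always fails if ability is continuous and the outcomes are finitely many employment indicators. The authors close by asking what other structures of short-term outcomes could serve long-term causal inference.

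In this paper, we show that continuity in time is such a structure. Compare two workers with the same employment record, except that one of them also held a job for a single day. That day can hardly have changed her future. It is nevertheless informative about who she is, because some kinds of workers start and end jobs more often than others. As the extra spell shrinks, its causal effect vanishes and its information does not. In the limit, each such spell multiplies the likelihood of a worker's type by the product of her job-finding and job-losing hazards, which we call her \emph{churn}. Records with several short spells therefore reveal every moment of the latent churn, however complicated the dynamics are otherwise.

Our contributions are the following.
\begin{itemize}
\item We prove that the joint distribution of the latent churn path and all observed outcomes is identified (Theorem~\ref{thm:churn}). This identifies the distribution of each long-term potential outcome with no Markov property, completeness condition or bridge function, and with no short-term outcome excluded from the long-term outcome (Theorem~\ref{thm:id}). The confounder may have any dimension and may evolve in response to past outcomes.
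\item We prove a converse. If two types have the same churn, the effect is not identified even when their different dynamics are known. For finitely many types with known dynamics, we obtain a necessary and sufficient condition (Theorem~\ref{thm:nec}).
\item We determine the statistical price. Finitely many types allow polynomial rates (Theorem~\ref{thm:finite}). For continuous confounders we prove matching logarithmic upper and lower bounds, and give confidence sets that are valid in finite samples (Theorem~\ref{thm:minimax}).
\end{itemize}
These results need dated transitions or a panel with many waves, and they rely on short spells. Our conditions therefore do not nest those of Imbens et al.\ (2025). They cover dynamics in which no valid proxy need exist.

Section~\ref{sec:lit} reviews related work and Section~\ref{sec:setup} describes the model. Sections~\ref{sec:id} and~\ref{sec:est} treat identification and estimation. Section~\ref{sec:ext} gives extensions, including duration dependence, and Section~\ref{sec:conc} concludes. All proofs are in the appendix.

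\section{Related Literature}\label{sec:lit}

\subsection{Combining Short-term Experiments with Long-term Data}
Athey et al.\ (2019) rely on surrogacy, and Athey et al.\ (2020) on latent unconfoundedness. Obradovi\'c (2024) shows that the experiment adds no identifying information unless the link between short-term and long-term outcomes is restricted, and derives bounds. Persistent confounders have been handled by equi-confounding restrictions (Ghassami et al., 2022) and by the proximal approach of Miao et al.\ (2018); see Imbens et al.\ (2025), Ghassami et al.\ (2022), and Hung and Chen (2026). Kawato (2026) lets the experiment take an additional, detailed measurement. These last approaches rest on exclusion restrictions and completeness. To our knowledge, no earlier result identifies the long-term effect nonparametrically under persistent confounding when every short-term outcome may affect every later outcome and no auxiliary variable is available.

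\subsection{Heterogeneity and State Dependence}
Feller (1943) observed that heterogeneity and contagion can produce the same distribution. Heckman and Borjas (1980) classified the forms of state dependence in employment histories. Known ways to separate these from heterogeneity use proportional hazards (Elbers and Ridder, 1982; Honor\'e, 1993), or Markov dynamics with rank or completeness conditions (Kasahara and Shimotsu, 2009; Hu and Shum, 2012). Corollary~\ref{cor:struct} gives a separation that uses neither.

\subsection{Sources of the Argument}
Reading posterior moments from ratios of mixture probabilities is the device of Robbins (1956) for Poisson counts. Limits at zero duration are classical in the duration papers above. Caetano (2015) uses the contrast between a continuous causal effect and discontinuous selection to test exogeneity. Products of jump rates around closed walks are among the reciprocal characteristics of a Markov chain. Conforti and L\'eonard (2017) relate them to short-time probabilities, and Conforti et al.\ (2017) study the operation of adding a closed walk to a path. We apply that operation to mixtures of non-Markov processes. Our lower bound starts from the moment-matching method of Lepski et al.\ (1999) and Cai and Low (2011).

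\section{Problem Setup}\label{sec:setup}

Let $A\in\{0,1\}$ be the treatment. Let $S(a)$ and $Y(a)\in\mathbb R$ be the short-term and long-term potential outcomes, with $S=S(A)$ and $Y=Y(A)$. An observational sample ($G=O$) records $(A,S,Y)$, and an experimental sample ($G=E$) records $(A,S)$. We take $Y(a)$ to be integrable. The target is
\[
\tau=\mu(1)-\mu(0),\qquad \mu(a)=\E[Y(a)\mid G=O].
\]
We work within a stratum of the pre-treatment covariates and suppress them.

\subsection{Basic Assumptions for the Two Samples}
The unobserved confounder $U$, which we also call the type, has law $\Pi$ on an arbitrary standard Borel space $\mathcal U$. We keep the basic conditions of Imbens et al.\ (2025).

\begin{assumption}[Data Combination]\label{as:data}
For $a\in\{0,1\}$:
\begin{enumerate}
\item $(Y(a),S(a))\perp A\mid U,G=O$, and $e_a(u):=\Pb(A=a\mid U=u,G=O)>0$.
\item $(S(a),U)\perp A\mid G=E$, and $\Pb(A=a\mid G=E)>0$.
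\item $(S(a),U)\perp G$.
\end{enumerate}
\end{assumption}

\subsection{One Short-term Outcome in Continuous Time}
The short-term outcome is a binary process $S=(S_t)_{0\le t\le1}$, such as employment status. The unit of time is the length of the experiment, however short that is. The initial state is a pre-treatment covariate, and we label it $0$.

A \emph{history} is a list of switch dates $\omega=(t_1,\dots,t_N)$ in the closed simplex $\Delta_N=\{0\le t_1\le\dots\le t_N\le1\}$. Ties are allowed and represent spells of length zero. Let $\Omega$ be the disjoint union of the $\Delta_N$, $N\ge0$. Let $d\omega$ be Lebesgue measure on each simplex, with unit mass on the point $\Delta_0$. Its total mass is $\sum_N1/N!<3$. The state at time $t$ is $\omega(t)=\#\{l:t_l\le t\}\bmod 2$. We compare histories by the pseudometric
\[
d(\omega,\omega')=\int_0^1|\omega(t)-\omega'(t)|\,dt+|\omega(1)-\omega'(1)|.
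\]

Under treatment $a$, a unit of type $u$ with history $\omega$ leaves state $j$ at time $t$ with hazard $\lambda_{a,j}(t,\omega,u)$. Hazards are measurable and depend only on the past: their value at $t$ is the same for histories whose paths agree almost everywhere on $[0,t]$. By the standard likelihood formula for point processes (Daley and Vere-Jones, 2003, Section 7.2), $S(a)$ given $U=u$ has density
\begin{equation}\label{eq:f}
f_a(\omega\mid u)=\prod_{l=1}^N\lambda_{a,j_l}(t_l,\omega,u)\,\exp\Big(-\int_0^1\lambda_{a,\omega(t)}(t,\omega,u)\,dt\Big),\qquad j_l=(l-1)\bmod2 .
\end{equation}
We use this formula on all of $\Omega$. Let $F_a(\cdot\mid\omega,u)$ be the law of $Y(a)$ given $S(a)=\omega$, $U=u$ and $G=O$, and let $m_a(\omega,u)$ be its mean.

\begin{assumption}[Continuity]\label{as:cont}
For $a,j\in\{0,1\}$ and every $u$:
\begin{enumerate}
\item $\lambda_{a,j}(\cdot,\cdot,u)$ is continuous on $[0,1]\times(\Omega,d)$ and takes values in $(0,K]$, for an unknown constant $K$ that does not depend on $u$.
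\item $\omega\mapsto F_a(\cdot\mid\omega,u)$ is weakly continuous on $(\Omega,d)$.
\end{enumerate}
\end{assumption}

The hazards and the long-term outcome may thus depend on calendar time, total experience, the timing of experience, and any interaction of these with type and treatment. No relation between the two arms is imposed. The assumption excludes effects that a spell has merely by occurring, however briefly. It also excludes a duration clock that a brief spell resets; Section~\ref{sec:ext} allows such a clock.

\begin{definition}[Churn]
The churn of type $u$ is $c_a(t,\omega,u)=\lambda_{a,0}(t,\omega,u)\,\lambda_{a,1}(t,\omega,u)$. A unit's latent churn path is the random continuous function $C(a)=c_a(\cdot,S(a),U)$, and $C=C(A)$.
\end{definition}

\section{Identification}\label{sec:id}

A quantity is \emph{identified} if it takes the same value in any two models that satisfy the stated assumptions and give the same distribution of the observed data. Unless we say otherwise, the two models may have different type spaces and different hazards.

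\subsection{Recovering the Latent Churn}
A unit switches only finitely often, so its churn cannot be computed from its record. We show that the distribution of churn can still be recovered, jointly with all the outcomes.

For $s=(s_1,\dots,s_i)\in[0,1]^i$, let $\omega\oplus s$ be the history obtained by adding each of $s_1,\dots,s_i$ twice to the dates of $\omega$. This inserts $i$ spells of length zero. For a bounded continuous function $r$, let $p_r$ be the density of the observable measure $\E[r(Y)\one\{S\in\cdot\}\mid A=a,G=O]$.

\begin{theorem}[Latent Churn]\label{thm:churn}
Under Assumptions~\ref{as:data} and~\ref{as:cont}, the law of $(S,C,Y)$ given $A=a,G=O$ and the law of $(S,C)$ given $A=a,G=E$ are identified. Specifically, $p_r$ has a unique version that is continuous on each $\Delta_N$, and for this version
\begin{equation}\label{eq:robbins}
\E\big[r(Y)\,C_{s_1}\cdots C_{s_i}\mid S=\omega,A=a,G=O\big]=\frac{p_r(\omega\oplus s)}{p_1(\omega)}.
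\end{equation}
The same formula with $r=1$ holds in each arm of the experiment.
\end{theorem}

The baseline churn $C_0(a)$ is a function of $U$ alone, since there is no past at time $0$. Theorem~\ref{thm:churn} therefore has the following immediate consequence.

\begin{corollary}[Heterogeneity and State Dependence]\label{cor:struct}
Suppose in addition that distinct types have distinct baseline churn, and label types by it. Then experimental arm $a$ alone identifies the distribution of types and, for almost every type, the law of $S(a)$.
\end{corollary}

\begin{remark}[Testable Implications]
Assumption~\ref{as:cont} can be refuted. For example, \eqref{eq:robbins} and Jensen's inequality give $p_1(\omega)\,p_1(\omega\oplus(t,t))\ge p_1(\omega\oplus t)^2$ for every history $\omega$ and date $t$.
\end{remark}

\subsection{Identification via Churn}
Any method based on short-term outcomes needs the confounding to leave a trace in them. We require it to leave a trace in churn.

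\begin{assumption}[Churn Captures the Confounding]\label{as:cap}
$Y(a)\perp A\mid S(a),C(a),G=O$ for $a\in\{0,1\}$.
\end{assumption}

\begin{lemma}\label{lem:suff}
Under Assumptions~\ref{as:data} and~\ref{as:cont}, Assumption~\ref{as:cap} holds if, for each $a$, either $e_a(U)$ or $F_a(\cdot\mid S(a),U)$ is a measurable function of $(S(a),C(a))$. Both are such functions if churn \emph{separates types}, meaning that $u\mapsto c_a(\cdot,\omega,u)$ is one-to-one for almost every $\omega$.
\end{lemma}

Separation asks only that any two types differ in churn at some date. It concerns pairs of types, whereas completeness concerns all signed mixtures of types.

\begin{theorem}[Long-term Effect]\label{thm:id}
Under Assumptions~\ref{as:data}--\ref{as:cap}, the law of $Y(a)$ given $G=O$ is identified, and hence so is $\tau$. Whenever $r(Y(a))$ is integrable,
\begin{equation}\label{eq:id}
\E[r(Y(a))\mid G=O]=\E\Big[\,\E[r(Y)\mid S,C,A=a,G=O]\ \Big|\ A=a,G=E\Big],
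\end{equation}
where the two distributions on the right are given by Theorem~\ref{thm:churn}.
\end{theorem}

\begin{example}[Many Confounders, One Binary Outcome]\label{ex:many}
Let $\mathcal U\subset\mathbb R^q$ be bounded, and let
\[
\log\lambda_{a,j}(t,\omega,u)=b_{a,j}(t,\omega)+\gamma_{a,j}(t)^\top u .
\]
Here $b_{a,j}$ is any bounded continuous function of the date and the past, $\gamma_{a,j}$ is continuous, and both are unknown. Churn separates types if the $q$ coordinates of $\gamma_{a,0}+\gamma_{a,1}$ are linearly independent functions of time. Then $\tau$ is identified for every $q$, every propensity score with overlap, and every continuous $F_a$.
\end{example}

\begin{example}[An Evolving Confounder with Feedback]
Let latent human capital follow
\[
H_t=H_0+\int_0^tb_a(H_v,S_v)\,dv+W_t,
\]
where $b_a$ is bounded and Lipschitz, and $W$ is any continuous process with $W_0=0$. Take $U=(H_0,W)$. Suppose the hazards are bounded, positive, continuous functions of $H_t$ whose product is strictly monotone. Gronwall's inequality gives the first part of Assumption~\ref{as:cont}. The churn path determines $H$, which together with $S$ determines $U$. So churn separates types, although $U$ is infinite-dimensional and employment feeds back into human capital.
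\end{example}

\begin{remark}[Connection to Athey et al.\ (2020)]
Deleting $C$ from \eqref{eq:id} gives their formula. This also shows that some restriction on $F_a$ is unavoidable. In any model, we can replace $F_a(\cdot\mid\omega,u)$ by the observed law of $Y$ given $S=\omega$, $A=a$ and $G=O$. The data do not change, and their formula becomes correct. By \eqref{eq:robbins}, however, this replacement generally gives spells of length zero a causal effect, and Assumption~\ref{as:cont} rules it out.
\end{remark}

\subsection{Churn Cannot Be Improved Upon}
Two types can have very different dynamics and the same churn. For instance, one may find jobs twice as fast as the other and lose them half as fast. One might hope that a better argument would tell them apart. We show that none does.

Call two distinct types $u,v$ \emph{confusable} in arm $a$ if $c_a(\cdot,\omega,u)=c_a(\cdot,\omega,v)$ for all $\omega$ in some nonempty open subset of $(\Omega,d)$.

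\begin{theorem}[Necessity]\label{thm:nec}
Fix $\mathcal U$ and hazards that satisfy Assumption~\ref{as:cont}. Suppose that for each $u$, $\log\lambda_{a,0}(t,\omega,u)$ is Lipschitz in $t$, uniformly in $\omega$. Consider all models with these known hazards that satisfy Assumptions~\ref{as:data} and~\ref{as:cont}.
\begin{enumerate}
\item If two types are confusable in arm $a$, then $\mu(a)$ is not identified. There are two models with the same $\Pi$, the same propensity score and the same observed distribution, but different $\mu(a)$.
\item If $\mathcal U$ is finite and no two types are confusable in arm $a$, then $\mu(a)$ is identified.
\end{enumerate}
\end{theorem}

In Example~\ref{ex:many}, whether two types have the same churn path does not depend on the history. In every such family, separation is equivalent to the absence of confusable pairs. Under the Lipschitz condition, Theorems~\ref{thm:id} and~\ref{thm:nec} then show that separation is necessary and sufficient for identification under all selection and outcome mechanisms, whatever the type space.

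\section{Estimation and Inference}\label{sec:est}

Suppose we have independent random samples of $n$ observational units and of $n$ units in each experimental arm. Identification rests on rare histories, so we should expect rates slower than $n^{-1/2}$ (Khan and Tamer, 2010). How much slower depends on the confounder.

\subsection{Finitely Many Types}

\begin{assumption}\label{as:fin}
The outcome $Y$ is bounded. For known integers $k,\ell\ge1$ and each $a$:
\begin{enumerate}
\item $1/e_a(U)$ is a polynomial of degree less than $k$ in $C_0(a)$, and the law of $C_0(a)$ has at least $k$ support points.
\item On each $\Delta_N$, the functions $f_a(\cdot\mid u)$ and $f_a(\cdot\mid u)m_a(\cdot,u)$ have continuous partial derivatives up to order $\ell$, bounded by $K^{N+1}$.
\end{enumerate}
\end{assumption}

By interpolation, the first condition holds whenever there are exactly $k$ types and their baseline churns are distinct.

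\begin{definition}[Short-spell Estimator]
Fix $a$. Let $V^E=1$ in experimental arm $a$. Let $V^O=\one\{A=a\}$ and $V^Y=Y\one\{A=a\}$ in the observational sample. For $\star\in\{E,O,Y\}$, let $\hat\eta^\star_i(h)$ be the corresponding sample mean of
\[
V^\star\,\frac{(2i)!}{h^{2i}}\,\one\{S\text{ switches exactly }2i\text{ times in }[0,h]\},
\]
and put $\hat\eta_i^\star=\sum_{l=1}^\ell(-1)^{l-1}\binom{\ell}{l}\hat\eta^\star_i(lh)$. Let $\hat\eta^\star=(\hat\eta^\star_i)_{0\le i<k}$ and $\hat H=(\hat\eta^O_{i+j})_{0\le i,j<k}$. The estimator is
\[
\hat\mu(a)=(\hat\eta^Y)^\top\hat H^{-1}\hat\eta^E .
\]
\end{definition}

\begin{theorem}[Polynomial Rate]\label{thm:finite}
Under Assumptions~\ref{as:data}, \ref{as:cont} and~\ref{as:fin}, with $h=n^{-1/(2\ell+4k-4)}$,
\[
\hat\mu(1)-\hat\mu(0)-\tau=O_{\Pb}\big(n^{-\ell/(2\ell+4k-4)}\big).
\]
\end{theorem}

The estimator fits no model of the dynamics. The exponent tends to $1/2$ as $\ell\to\infty$. We do not claim that it is optimal.

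\subsection{Continuous Confounders}

\begin{definition}\label{def:class}
For $\beta>0$ and an integer $q\ge1$, let $\mathcal P=\mathcal P(\beta,q,K)$ consist of the models that satisfy Assumptions~\ref{as:data} and~\ref{as:cont} with bound $K$, together with the following conditions.
\begin{enumerate}
\item $Y(a)\in[0,1]$ and $e_a\ge1/K$.
\item For every $u$, the hazards are $K$-Lipschitz for $|t-t'|+d(\omega,\omega')$, and $m_a(\cdot,u)$ is a $K$-Lipschitz map from $(\Omega,d)$ to $[0,1]$.
\item For each $a$ and $\omega$, there are dates $s_1,\dots,s_q$ and a function $\phi$ on $[0,K^2]^q$, of $\beta$-H\"older norm at most $K$, such that
\[
1/e_a(u)=\phi\big(c_a(s_1,\omega,u),\dots,c_a(s_q,\omega,u)\big)\quad\text{for all }u .
\]
\end{enumerate}
\end{definition}

The last condition is a quantitative form of the first option in Lemma~\ref{lem:suff}. The dates and $\phi$ are unknown and may vary with $\omega$.

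Our estimator uses only a panel with $J=\lceil\exp\sqrt{\log n}\,\rceil$ waves, $Z=(S_{1/J},S_{2/J},\dots,S_1)$. For a model $P$, let $\theta(P)$ be the vector that lists, over all $a$ and $z\in\{0,1\}^J$,
\[
\Pb(Z=z\mid A=a,G=E),\quad \Pb(Z=z,A=a\mid G=O),\quad \E[Y\one\{Z=z,A=a\}\mid G=O].
\]
Let $\hat\theta$ be its sample analogue and $\|\cdot\|$ the Euclidean norm. Fix a sequence in $\mathcal P$ whose image is dense in $\theta(\mathcal P)$. Let $\hat P$ be its first member that minimizes $\|\theta(P)-\hat\theta\|$ over $\mathcal P$ to within $n^{-1/2}$. Define
\[
\hat\tau=\tau(\hat P),\qquad \mathrm{CS}=\big\{\tau(P):P\in\mathcal P,\ \|\theta(P)-\hat\theta\|\le2/\sqrt{\alpha n}\big\}.
\]

\begin{theorem}[Minimax Rate]\label{thm:minimax}
There is a constant $B=B(\beta,q,K)$ such that the following hold for all large $n$.
\begin{enumerate}
\item $\sup_{P\in\mathcal P}\E_P|\hat\tau-\tau(P)|\le B(\log n)^{-\beta/2}$.
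\item For $\alpha\in(0,1)$, the set $\mathrm{CS}$ has diameter at most $B\alpha^{-1/4}(\log n)^{-\beta/2}$. It contains $\tau(P)$ with probability at least $1-\alpha$, for every $P\in\mathcal P$ and in fact for every $n\ge 2$.
\item If $K$ exceeds a constant depending only on $\beta$, then every estimator $\tilde\tau$ satisfies
\[
\sup_{P\in\mathcal P}\E_P|\tilde\tau-\tau(P)|\ge B^{-1}(\log n)^{-\beta/2}.
\]
This holds even if $\tilde\tau$ sees the exact switch dates and is told the hazards, $\Pi$ and the propensity score.
\end{enumerate}
\end{theorem}

The exponent does not depend on the dimension $q$. To see where it comes from, note that accuracy $M^{-\beta}$ requires about $M$ moments of churn. To use $M$ moments, the causal effects of the inserted spells must be exponentially small in $M$, and so must their lengths. A history with $M$ such spells has probability exponentially small in $M^2$. Hence only $M\asymp\sqrt{\log n}$ moments are available.

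\begin{remark}[Number of Waves]\label{rem:waves}
The number of waves used above grows more slowly than any power of $n$. It does have to grow. For $K$ as in part 3 and any fixed $J$, the effect is not identified in $\mathcal P$ if only $Z$ is recorded in place of $S$.
\end{remark}

\section{Extensions}\label{sec:ext}

\subsection{Duration Dependence and More States}
Hazards often depend on the time $x$ elapsed since the last switch, or since time $0$ if there has been none. A brief spell resets this clock, so it can have a lasting effect. A brief spell next to an existing switch, however, leaves the clock alone.

\begin{theorem}\label{thm:ext}
Lemma~\ref{lem:suff} and the identification conclusions of Theorems~\ref{thm:churn} and~\ref{thm:id} hold in each of the following settings, with churn redefined as stated.
\begin{enumerate}
\item The hazards $\lambda_{a,j}(t,x,\omega,u)$ are jointly continuous in $(t,x,\omega)$, and $F_a$ is jointly continuous in $\omega$ and the length of the last spell. Churn is the vector of the products $\lambda_{a,0}(t,0,\omega,u)\lambda_{a,1}(t,0,\omega,u)$ over $t\in\{0,t_1,\dots,t_N\}$.
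\item The outcome has finitely many states. Assumption~\ref{as:cont} holds for all transition hazards, with $\one\{\omega(t)\ne\omega'(t)\}$ in place of $|\omega(t)-\omega'(t)|$ in both terms of $d$. Churn is the family of products of the hazards at time $t$ around closed walks that start at $\omega(t)$, over all rational $t$.
\end{enumerate}
\end{theorem}

In the first setting, churn still includes its baseline value. A scalar frailty that moves baseline churn strictly monotonically can thus be separated from arbitrary continuous dependence on duration and experience, without proportional hazards or covariates.

\subsection{Treatments Absent from the Observational Data}
A new treatment does not appear in historical data. Theorem~\ref{thm:churn} then lets us add the latent churn to the surrogates of Athey et al.\ (2019). The treatment may therefore act on $Y$ through a latent state, and not only through $S$.

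\begin{corollary}\label{cor:new}
Suppose Assumptions~\ref{as:data} and~\ref{as:cont} hold, except that $e_1\equiv0$. Suppose that $\E[Y(a)\mid S(a),C(a),G=O]=\Gamma(S(a),C(a))$ with the same $\Gamma$ for both $a$. Suppose also that the law of $(S(1),C(1))$ is absolutely continuous with respect to that of $(S(0),C(0))$. Then $\Gamma(S,C)=\E[Y\mid S,C,G=O]$, and $\tau$ is identified as
\[
\tau=\E[\Gamma(S,C)\mid A=1,G=E]-\E[\Gamma(S,C)\mid A=0,G=E].
\]
\end{corollary}

\section{Conclusions}\label{sec:conc}

Persistent confounding can be removed without any conditional independence among the outcomes. Brief spells have almost no effect but still reveal type, and this is enough to recover latent churn under general history dependence. Our converse shows that types with equal churn cannot be handled without further assumptions. Our minimax theorem shows that, for continuous confounders, a logarithmic rate is the unavoidable cost of this generality.

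Several questions remain open. Our necessary and sufficient conditions need not coincide when there are infinitely many types and equality of churn depends on the history. The minimum-distance estimator is not a practical algorithm, and we have not studied finite-sample performance. We have also assumed that short spells are recorded accurately. Such spells are often discarded when data are cleaned, and our results are a reason to keep them.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Athey, S., Chetty, R. and Imbens, G. (2020). Combining experimental and observational data to estimate treatment effects on long term outcomes. arXiv:2006.09676.

Athey, S., Chetty, R., Imbens, G. and Kang, H. (2019). The surrogate index. NBER Working Paper 26463.

Caetano, C. (2015). A test of exogeneity without instrumental variables in models with bunching. \emph{Econometrica} 83.

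Cai, T. and Low, M. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics} 39.

Conforti, G., Dai Pra, P. and R\oe lly, S. (2017). Reciprocal class of jump processes. \emph{Journal of Theoretical Probability} 30.

Conforti, G. and L\'eonard, C. (2017). Reciprocal classes of random walks on graphs. \emph{Stochastic Processes and their Applications} 127.

Daley, D. and Vere-Jones, D. (2003). \emph{An Introduction to the Theory of Point Processes}, Vol.~I. Springer.

Elbers, C. and Ridder, G. (1982). True and spurious duration dependence. \emph{Review of Economic Studies} 49.

Feller, W. (1943). On a general class of ``contagious'' distributions. \emph{Annals of Mathematical Statistics} 14.

Ghassami, A., Liu, C., Yang, A., Richardson, D., Shpitser, I. and Tchetgen Tchetgen, E. (2022). Combining experimental and observational data for identification and estimation of long-term causal effects. arXiv:2201.10743.

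Heckman, J. and Borjas, G. (1980). Does unemployment cause future unemployment? \emph{Economica} 47.

Honor\'e, B. (1993). Identification results for duration models with multiple spells. \emph{Review of Economic Studies} 60.

Hu, Y. and Shum, M. (2012). Nonparametric identification of dynamic models with unobserved state variables. \emph{Journal of Econometrics} 171.

Hung, T.-C. and Chen, Y.-C. (2026). The proximal surrogate index: Long-term treatment effects under unobserved confounding. arXiv:2601.17712.

Imbens, G., Kallus, N., Mao, X. and Wang, Y. (2025). Long-term causal inference under persistent confounding via data combination. \emph{Journal of the Royal Statistical Society B} 87. arXiv:2202.07234.

Kasahara, H. and Shimotsu, K. (2009). Nonparametric identification of finite mixture models of dynamic discrete choices. \emph{Econometrica} 77.

Kawato, K. (2026). What should an experiment measure? arXiv:2611.30599.

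Kechris, A. (1995). \emph{Classical Descriptive Set Theory}. Springer.

Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. \emph{Econometrica} 78.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113.

Miao, W., Geng, Z. and Tchetgen Tchetgen, E. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika} 105.

Obradovi\'c, F. (2024). Identification of long-term treatment effects via temporal links, observational, and experimental data. arXiv:2411.04380.

Robbins, H. (1956). An empirical Bayes approach to statistics. \emph{Proceedings of the Third Berkeley Symposium} 1.

Timan, A. (1963). \emph{Theory of Approximation of Functions of a Real Variable}. Pergamon.
\par\endgroup

\appendix
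\section{Proofs}

We fix an arm and drop the subscript $a$ where no confusion arises.

\subsection{A Supporting Lemma}

\begin{lemma}\label{lem:null}
Under Assumption~\ref{as:cont}, the following hold for every $u$.
\begin{enumerate}
\item If the corresponding dates of $\omega,\omega'\in\Delta_N$ differ by at most $\delta$, then $d(\omega,\omega')\le N\delta$. On $\Delta_N$, both $f(\cdot\mid u)$ and $F(\cdot\mid\cdot,u)$ are continuous in the dates, and $0<f\le K^N$.
\item For all $\omega\in\Omega$ and $s\in[0,1]^i$,
\[
f(\omega\oplus s\mid u)=f(\omega\mid u)\prod_{l=1}^ic(s_l,\omega,u),\qquad F(\cdot\mid\omega\oplus s,u)=F(\cdot\mid\omega,u).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The two paths have the same terminal state and can differ only between $t_l$ and $t_l'$ for some $l$. This gives the bound on $d$, and hence the continuity of $F$ and of each hazard factor in \eqref{eq:f}. The integrand in the exponent equals $(1-\omega(t))\lambda_0(t,\omega,u)+\omega(t)\lambda_1(t,\omega,u)$. By dominated convergence, its integral is continuous on all of $(\Omega,d)$. The bounds on $f$ are immediate.

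(2) Adding a date twice does not change the path, so $d(\omega\oplus s,\omega)=0$. By continuity, the hazards and $F$ are the same at the two histories, and so is the exponential factor in \eqref{eq:f}. Take $i=1$, and place the two new dates next to each other in the sorted list. Every original date keeps the parity of its index. The new dates have consecutive indices, so they contribute $\lambda_0(s_1,\omega,u)\lambda_1(s_1,\omega,u)$. The general case follows by induction on $i$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:id}}

\begin{proof}[Proof of Theorem~\ref{thm:churn}]
Given $A=a$ and $G=O$, the type has law $\Pi_a(du)\propto e_a(u)\Pi(du)$. By Assumption~\ref{as:data}, the conditional law of $(S,Y)$ given the type is described by $f$ and $F$. Write $Fr(\omega,u)=\int r(y)F(dy\mid\omega,u)$. Then
\[
p_r(\omega)=\int Fr(\omega,u)\,f(\omega\mid u)\,\Pi_a(du)
\]
is a version of the density. It is continuous on $\Delta_N$ by Lemma~\ref{lem:null}(1) and dominated convergence. Lebesgue measure has full support on $\Delta_N$, so the continuous version is unique. The data therefore determine $p_r$ at every history, including histories with ties.

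Fix $\omega$. Let $\sigma_{r,\omega}$ be the image of the finite signed measure $Fr(\omega,u)f(\omega\mid u)\Pi_a(du)$ under $u\mapsto c(\cdot,\omega,u)$. It is carried by continuous functions $x:[0,1]\to[0,K^2]$. Lemma~\ref{lem:null}(2) gives
\[
\int x(s_1)\cdots x(s_i)\,\sigma_{r,\omega}(dx)=p_r(\omega\oplus s),
\]
and division by $p_1(\omega)>0$ gives \eqref{eq:robbins}.

Dates in $s$ may repeat. Two observationally equivalent models thus give measures $\sigma_{r,\omega}$ with the same mixed moments of all orders. Their finite-dimensional marginals have compact support, so they agree by the Weierstrass theorem. Evaluation maps generate the Borel $\sigma$-field of the space of continuous functions, so the measures agree. Finally, for bounded measurable $\Phi$,
\[
\E[r(Y)\Phi(S,C)\mid A=a,G=O]=\iint\Phi(\omega,x)\,\sigma_{r,\omega}(dx)\,d\omega ,
\]
and these expectations determine the joint law. For the experiment, repeat the argument with $r=1$ and with $\Pi$ in place of $\Pi_a$.
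\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:suff}]
Condition on $G=O$. By Assumption~\ref{as:data}, $\Pb(A=a\mid Y(a),S(a),U)=e_a(U)$, and the law of $Y(a)$ given $(A,S(a),U)$ is $F_a(\cdot\mid S(a),U)$. Recall that $C(a)$ is a function of $(S(a),U)$. If either expression is a function of $(S(a),C(a))$, the tower property gives Assumption~\ref{as:cap}. Under separation, $(\omega,u)\mapsto(\omega,c(\cdot,\omega,u))$ is one-to-one on a Borel set of full probability. A one-to-one Borel map between standard Borel spaces has a Borel image and a Borel inverse (Kechris, 1995, Corollary 15.2). So $U$ is itself a measurable function of $(S(a),C(a))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
Let $R(S(a),C(a))=\E[r(Y(a))\mid S(a),C(a),G=O]$. By Assumption~\ref{as:cap}, $R$ is a version of the inner expectation in \eqref{eq:id}. Since $e_a>0$, any other version agrees with $R$ almost surely under the law of $(S(a),C(a))$ given $G=O$. By Assumption~\ref{as:data}, this is also the law of $(S,C)$ given $A=a,G=E$. Integrating $R$ gives \eqref{eq:id}, whose right side is identified by Theorem~\ref{thm:churn}.
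\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
(1) Suppose $u$ and $v$ have the same churn on the ball $\mathcal O=\{\omega:d(\omega,\omega_0)<\delta\}$. We first show that their likelihood ratio is $d$-continuous on $\mathcal O$. Put
\[
\varphi(t,\omega)=\log\frac{\lambda_0(t,\omega,u)}{\lambda_0(t,\omega,v)},\qquad
\Lambda(\omega',\omega)=\sum_l(-1)^{l-1}\varphi(t'_l,\omega),
\]
where the $t_l'$ are the dates of $\omega'$. On $\mathcal O$, the log ratio of the hazards $\lambda_1$ is $-\varphi$. Hence $\log\{f(\omega\mid u)/f(\omega\mid v)\}$ equals $\Lambda(\omega,\omega)$ plus the difference of the exponents in \eqref{eq:f}, and that difference is $d$-continuous. Since $\varphi$ is Lipschitz in $t$,
\[
\Lambda(\omega',\omega)=\omega'(1)\varphi(1,\omega)-\int_0^1\omega'(t)\,\partial_t\varphi(t,\omega)\,dt .
\]
Let $d(\omega_i,\omega)\to0$. The terminal states eventually agree and $\partial_t\varphi$ is uniformly bounded, so $\Lambda(\omega_i,\omega_i)-\Lambda(\omega,\omega_i)\to0$. Also $\Lambda(\omega,\omega_i)\to\Lambda(\omega,\omega)$, as this is a fixed finite sum of continuous terms. This proves the claim.

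Let $\rho(\omega)=f(\omega\mid u)/\{f(\omega\mid u)+f(\omega\mid v)\}$ and $\zeta(\omega)=(1-d(\omega,\omega_0)/\delta)_+$. Then $\zeta\rho$ is continuous on all of $(\Omega,d)$. Let $\Pi$ be uniform on $\{u,v\}$, with $e_a(u)=1/3$ and $e_a(v)=2/3$. Let $Y(a)$ be binary and $Y(1-a)=0$. In the first model, $m\equiv1/2$. In the second,
\[
m(\omega,u)=\tfrac12+\tfrac12\zeta(1-\rho),\qquad m(\omega,v)=\tfrac12-\tfrac14\zeta\rho .
\]
Both models satisfy Assumptions~\ref{as:data} and~\ref{as:cont}. Their observational densities of $(S=\omega,A=a,Y=1)$ differ by
\[
\tfrac1{12}\,\zeta\,\{f(\omega\mid u)(1-\rho)-f(\omega\mid v)\rho\}=0,
\]
so their observed distributions coincide. Their values of $\mu(a)$ differ by $\frac18\int\zeta\rho f(\omega\mid v)\,d\omega$. This is positive, because $\mathcal O$ meets some $\Delta_N$ in a nonempty relatively open set.

(2) For each pair of types, the set of histories at which their churn paths differ is open, and by hypothesis it is dense. The intersection of these finitely many sets is dense. The proof of Theorem~\ref{thm:churn} identifies $\sigma_{r,\omega}$ at every $\omega$. At a history in the intersection, each type has its own known churn path, and the mass of $\sigma_{r,\omega}$ there is $Fr(\omega,u)f(\omega\mid u)\Pi_a(\{u\})$. In the experiment, the mass is $f(\omega\mid u)\Pi(\{u\})$. We therefore recover $\Pi$. For each type of positive probability, we also recover $F(\cdot\mid\omega,u)$ on a dense set, and hence everywhere by continuity. Together with $f$, these determine $\mu(a)$.
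\end{proof}

\subsection{Proofs for Section~\ref{sec:est}: Upper Bounds}

For $g\in\{1,e,em\}$, write $p^g(\omega)=\int g(\omega,u)f(\omega\mid u)\Pi(du)$. These are the densities of the history weighted by $V^E$, $V^O$ and $V^Y$, respectively. By Lemma~\ref{lem:null},
\begin{equation}\label{eq:mom}
p^g(\omega\oplus s)=\int\prod_lc(s_l,\omega,u)\;g(\omega,u)f(\omega\mid u)\,\Pi(du).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Let $\eta^\star_i=\E[V^\star C_0^i]$ in the relevant sample, and let $H=(\eta^O_{i+j})_{0\le i,j<k}$. The support condition and $e>0$ make $H$ positive definite. Write $1/e=\sum_{j<k}\gamma_jC_0^j$. Then $H\gamma=\eta^E$ and $\mu(a)=\E[V^Y/e(U)\mid G=O]=\gamma^\top\eta^Y$. Thus $\mu(a)=(\eta^Y)^\top H^{-1}\eta^E$, and it suffices to estimate each $\eta_i^\star$ with $i\le2k-2$ at the stated rate.

Rescaling the dates before and after $h$ gives
\[
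\E\hat\eta^\star_i(h)=(2i)!\sum_{N\ge0}(1-h)^N\int_{\Delta_{2i}}\int_{\Delta_N}p^g\big(hx,\;h+(1-h)y\big)\,dy\,dx .
\]
By \eqref{eq:mom}, the right side equals $\eta^\star_i$ at $h=0$. The first $\ell$ derivatives in $h$ of the $N$th term are $O((N+1)^\ell K^N/N!)$, uniformly in $h\in[0,1]$. So the sum has $\ell$ bounded continuous derivatives. Up to sign, the bias of $\hat\eta_i^\star$ is the $\ell$th finite difference of this function with step $h$, which is $O(h^\ell)$. The probability of $2i$ switches in $[0,lh]$ is $O(h^{2i})$, so the variance is $O(1/(nh^{2i}))=O(1/(nh^{4k-4}))$. The chosen $h$ makes the bias and the standard deviation both $O(n^{-\ell/(2\ell+4k-4)})$.
\end{proof}

From now on, $B>1$ denotes constants that depend only on $(\beta,q,K)$ and may change between occurrences. Let $P,P'\in\mathcal P$, let primes refer to $P'$, and put $\varepsilon=\|\theta(P)-\theta(P')\|$.

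\begin{lemma}\label{lem:point}
For $N\le J$, $\omega\in\Delta_N$ and each of the three choices of $g$,
\[
|p^g(\omega)-p'^{g'}(\omega)|\le B^{N+1}/J+J^N\varepsilon .
\]
\end{lemma}

\begin{proof}
Move each date by at most $\delta$. By Lemma~\ref{lem:null}(1), each hazard factor in \eqref{eq:f} changes by at most $K(N+1)\delta$, the exponent by at most $2KN\delta$, and $g$ by at most $KN\delta$. So $p^g$ is $B^{N+1}$-Lipschitz on $\Delta_N$ for the maximum norm. Also $0\le p^g\le K^N$.

Let $I_i=((i-1)/J,i/J]$, and set
\[
i_l=\min\{\max(1,\lceil Jt_l\rceil),\,J-N+1\}+l-1 .
\]
Then $1\le i_1<\dots<i_N\le J$, and every point of $I_{i_l}$ is within $N/J$ of $t_l$. Let $z$ be the panel record that changes state across exactly these $N$ intervals. Up to a null set, $Z=z$ means an odd number of switches in each $I_{i_l}$ and an even number in every other interval.

The histories in this event with exactly $N$ switches form a box of volume $J^{-N}$. On the box, $p^g$ is within $B^{N+1}/J$ of $p^g(\omega)$. The integral of $p^g$ over the other histories in the event is at most
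\[
\sinh(K/J)^N\cosh(K/J)^{J-N}-(K/J)^N\le(K/J)^N\{\cosh(K/J)^J-1\}\le B^{N+1}J^{-N-1},
\]
where we used $\sinh x\le x\cosh x$ and $\cosh x\le\exp(x^2/2)$. Hence $J^N\int_{\{Z=z\}}p^g\,d\omega$ is within $B^{N+1}/J$ of $p^g(\omega)$. The same holds for $P'$. The two integrals are corresponding entries of $\theta(P)$ and $\theta(P')$, which proves the lemma.
\end{proof}

\begin{lemma}[Stability]\label{lem:stab}
For every integer $M$ with $1\le M\le J/5$,
\[
|\tau(P)-\tau(P')|\le BM^{-\beta}+B^M\big(1/J+J^{5M}\varepsilon\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
We use Jackson's theorem: a function in a $\beta$-H\"older ball on a cube is uniformly within $BM^{-\beta}$ of a polynomial of total degree at most $M$ (Timan, 1963, Chapter 5). Such a polynomial is bounded by $B$ on the cube. Expanding it in products of Chebyshev polynomials shows that the absolute values of its monomial coefficients sum to at most $B^M$.

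Fix a history $\omega$ with at most $M$ switches. Let $\nu(du)=f(\omega\mid u)\Pi(du)$, define $\nu'$ likewise, and let $\bar p(\omega)$ be the sum of their masses. We consider polynomials in finitely many values of a function on $[0,1]$. Under $\nu$ we evaluate them at $c(\cdot,\omega,u)$, and under $\nu'$ at $c'(\cdot,\omega,u)$. By Definition~\ref{def:class}, there are such polynomials $Q$ and $Q'$, of degree at most $M$ and coefficient sum at most $B^M$, with
\[
|eQ-1|\le\delta\ \text{ under }\nu,\qquad|e'Q'-1|\le\delta\ \text{ under }\nu',\qquad\delta=BM^{-\beta}.
\]
Let $D=Q-Q'$. By \eqref{eq:mom}, a monomial of degree at most $2M$ corresponds to a history with at most $5M$ switches. Lemma~\ref{lem:point} therefore gives, for $R\in\{Q',D,DQ',D^2\}$ and each $g$,
\begin{equation}\label{eq:match}
\Big|\int Rg\,d\nu-\int Rg'\,d\nu'\Big|\le\eta:=B^M\big(1/J+J^{5M}\varepsilon\big).
\end{equation}
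We may assume $\eta\le1$, since otherwise the lemma follows from $|\tau|\le1$.

We next show that $D$ is small. Let $x^2=\int D^2d\nu+\eta$. By \eqref{eq:match}, $x^2$ also bounds $\int D^2d\nu'$. We have
\[
\int D^2e\,d\nu=\int D(eQ-1)\,d\nu-\int D(eQ'-1)\,d\nu .
\]
By \eqref{eq:match}, the last integral is within $2\eta$ of $\int D(e'Q'-1)\,d\nu'$. The Cauchy--Schwarz inequality and $e\ge1/K$ give $(x^2-\eta)/K\le2\delta\sqrt{\bar p}\,x+2\eta$. Hence $x\le B(\delta\sqrt{\bar p}+\sqrt\eta)$.

Now decompose
\begin{align*}
\int m\,d\nu-\int m'\,d\nu'={}&\int m(1-eQ)\,d\nu+\int emD\,d\nu\\
&+\Big(\int emQ'\,d\nu-\int e'm'Q'\,d\nu'\Big)+\int m'(e'Q'-1)\,d\nu' .
\end{align*}
In absolute value this is at most $\delta\bar p+\sqrt{\bar p}\,x+\eta\le B(\delta\bar p+\sqrt{\bar p\eta}+\eta)$. Integrate this pointwise bound over the histories with at most $M$ switches. Since $\int\bar p\,d\omega=2$ and $\int d\omega<3$, the result is at most $B(\delta+\sqrt\eta)$. The remaining histories contribute at most $\sum_{N>M}K^N/N!\le BM^{-\beta}$. Finally, $\mu(a)=\iint m\,d\nu\,d\omega$, and adding the bounds for the two arms proves the lemma.
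\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}, parts 1 and 2]
Take $M=\lfloor\kappa\sqrt{\log n}\rfloor$, with $\kappa\le1/40$ small enough that the factor $B^M$ in Lemma~\ref{lem:stab} is at most $J^{1/4}$. For large $n$ we have $1\le M\le J/5$ and $\log J\le2\sqrt{\log n}$, so $J^{5M}\le n^{1/4}$. The second term in Lemma~\ref{lem:stab} is then at most $J^{-1/4}+J^{1/4}n^{-1/8}(\sqrt n\,\varepsilon)^{1/2}$. Both $J^{-1/4}$ and $J^{1/4}n^{-1/8}$ vanish faster than any power of $1/\log n$. Therefore
\begin{equation}\label{eq:mod}
|\tau(P)-\tau(P')|\le B(\log n)^{-\beta/2}\big\{1+(\sqrt n\,\varepsilon)^{1/2}\big\}.
\end{equation}
The vector $\hat\theta$ has four blocks: one for each experimental arm, and two for the observational sample. Each block averages $n$ independent vectors of norm at most one. So $\E\|\hat\theta-\theta(P)\|^2\le4/n$.

For part 1, apply \eqref{eq:mod} with $P'=\hat P$, for which $\varepsilon\le2\|\hat\theta-\theta(P)\|+n^{-1/2}$, and take expectations. For part 2, coverage follows from Markov's inequality. Any two models that contribute to $\mathrm{CS}$ have $\varepsilon\le4/\sqrt{\alpha n}$, so \eqref{eq:mod} bounds its diameter.
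\end{proof}

\subsection{Proofs for Section~\ref{sec:est}: Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}, part 3]
We construct two models that differ only in $m_1$. In the first, the outcome depends on the type alone. In the second, a very small effect of the history imitates that dependence, except on histories with many extremely short spells. Let $M=\lceil\sqrt{6\log n}\,\rceil$, $\epsilon=\exp(-M)$ and $L=L_0M$, where the integer $L_0$ is chosen in Step 3.

\emph{Step 1: the common part.} Let $U$ be uniform on $[1,4]$, let all hazards equal $U$, and let $Y(0)=0$. Then $f(\omega\mid u)=u^N\exp(-u)$ and $c=u^2$. Set
\[
1/e_1(u)=w(u)=2+\tfrac12L^{-\beta}\cos(4\pi Lu),\qquad 1/e_0=w/(w-1).
\]
View $w$ as a function of $c\in[1,16]$. Extend it by multiplying the cosine by a fixed smooth cutoff with values in $[0,1]$, equal to one on $[1,16]$ and supported in $[1/2,17]$. Then $w\in[3/2,5/2]$, and the $\beta$-H\"older norms of $w$ and $w/(w-1)$ are bounded uniformly in $L$. So the conditions of Definition~\ref{def:class} on hazards and propensity scores hold once $K$ exceeds a constant depending on $\beta$.

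\emph{Step 2: a perturbation with vanishing moments.} The interval $[1,2]$ consists of $2L$ periods of $\cos(4\pi Lu)$. A polynomial of degree at most $L$ does not change sign on at least $L$ of them. On each of these, the integral of $|\cos(4\pi Lu)|$ over the part where the cosine has the opposite sign is $1/(2\pi L)$. So the $L^1[1,2]$ distance from $\exp(u)\cos(4\pi Lu)$ to these polynomials is at least $1/(2\pi)$.

By the Hahn--Banach theorem, there is a function $\psi$ supported on $[1,2]$, with $|\psi|\le1$, that is orthogonal to all these polynomials and satisfies
\[
\int\psi(u)\exp(u)\cos(4\pi Lu)\,du\ge\frac1{2\pi}.
\]
Its moments $y_i=\int\psi(u)u^i\,du$ vanish for $i\le L$ and obey $|y_i|\le2^i$. Therefore
\begin{equation}\label{eq:yi}
|y_i|\le3^i(2/3)^L\qquad\text{for all }i\ge0 .
\end{equation}

\emph{Step 3: matching any $M+1$ consecutive moments.} For each integer $v\ge0$, let $R_v$ be the polynomial of degree at most $M$ with $\int_3^4R_v(u)u^i\,du=y_{v+i}$ for $0\le i\le M$. Expand $R_v$ in the orthonormal Legendre polynomials of $[3,4]$. Their sup norms and coefficient sums grow at most exponentially in the degree. Hence $\sup_{[3,4]}|R_v|\le B_0^M\max_{i\le M}|y_{v+i}|$ for an absolute constant $B_0\ge1$. Put $\chi_v(u)=u^{-v}R_v(u)\one\{3\le u\le4\}$. Then
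\begin{equation}\label{eq:chi}
\int\chi_v(u)\,u^N\,du=y_N\qquad\text{for }v\le N\le v+M .
\end{equation}
By \eqref{eq:yi}, $|\chi_v|\le(3B_0)^M(2/3)^L$ for every $v$. We choose the absolute constant $L_0$ so that this bound is at most $\epsilon$.

\emph{Step 4: a continuous count of switches.} The number of switches $N(\omega)$ is not $d$-continuous, so we replace it by
\[
\tilde N(\omega)=\inf_{\omega'\in\Omega}\{N(\omega')+d(\omega,\omega')/\epsilon\}.
\]
This function is $(1/\epsilon)$-Lipschitz, and $0\le\tilde N\le N$. Let $\chi(\omega,u)$ be the linear interpolation of $v\mapsto\chi_v(u)$, evaluated at $v=\tilde N(\omega)$. Then $|\chi|\le\epsilon$, and $\chi$ is $2$-Lipschitz in $\omega$. Call $\omega$ \emph{regular} if $N-\tilde N\le M$. For a regular history, both $\lfloor\tilde N\rfloor$ and $\lceil\tilde N\rceil$ lie in $[N-M,N]$. So \eqref{eq:chi} gives $\int\chi(\omega,u)u^N\,du=y_N$.

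\emph{Step 5: the two models.} Let $\kappa_0=\exp(-4)/10$. Let $Y(1)$ be binary, with mean
\[
m(\omega,u)=\tfrac12+\kappa_0w(u)\exp(u)\psi(u)\ \text{ under }P,\qquad
m'(\omega,u)=\tfrac12+\kappa_0w(u)\exp(u)\chi(\omega,u)\ \text{ under }P'.
\]
Since $\kappa_0w(u)\exp(u)\le1/4$, both models belong to $\mathcal P$. They give the same law of $(A,S)$ in each sample. Their observational densities of $(S=\omega,A=1,Y=1)$ differ by
\[
\frac{\kappa_0}3\Big(y_N-\int\chi(\omega,u)u^N\,du\Big),
\]
which vanishes at regular histories. The total variation distance for one observational unit is thus at most the probability of an irregular history.

By \eqref{eq:yi}, $|\int\psi(u)\exp(u)\,du|\le\sum_i|y_i|/i!\le\exp(3)\,\epsilon$. Step 2 now gives, for large $n$,
\[
\tau(P)-\tau(P')\ge\frac{\kappa_0}{12\pi}L^{-\beta}-O(\epsilon)\ge B^{-1}(\log n)^{-\beta/2}.
\]

\emph{Step 6: irregular histories are rare.} Let $\omega$ be irregular, with $N$ switches. Then $N>M$, and some $\omega'$ has fewer than $N-M$ switches and $d(\omega,\omega')<N\epsilon$. Call each of the $N+1$ spells of $\omega$ \emph{short} if its length is less than $N\epsilon$, and \emph{long} otherwise.

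Inside each long spell, choose a time at which $\omega'$ agrees with $\omega$. For each pair of adjacent long spells, $\omega'$ must switch between the two chosen times, and different pairs give different switches. There are $N$ pairs of adjacent spells, and a short spell belongs to at most two of them. So $\omega$ has at least $j=\lceil M/2\rceil$ short spells.

Given $N$, the switch dates are uniform order statistics. Any $j\le N$ of the spell lengths therefore have a joint density bounded by $N^j$. For $M<N\le M^2$ and large $M$, the conditional probability of at least $j$ short spells is at most
\[
\binom{N+1}{j}(N^2\epsilon)^j\le\big(2M^6\exp(-M)\big)^{j}\le\exp(-M^2/3).
\]
Given $U$, the count $N$ is Poisson with mean at most $4$. So $\Pb(N>M^2)\le\exp(-M^2)\,\E\exp(N)\le\exp(7-M^2)$. For large $n$, an irregular history thus has probability at most $2\exp(-M^2/3)\le2/n^2$.

The laws of the full data under $P$ and $P'$ are consequently within $2/n$ in total variation. By Le Cam's two-point bound, every estimator satisfies
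\[
\E_P|\tilde\tau-\tau(P)|+\E_{P'}|\tilde\tau-\tau(P')|\ge(1-2/n)\,|\tau(P)-\tau(P')| .
\]
The two models share their hazards, type distribution and propensity score. This completes the proof.
\end{proof}

\begin{proof}[Proof of the claim in Remark~\ref{rem:waves}]
Use the model of Step 1. For fixed $J$, the functions $u\mapsto\Pb(Z=z\mid U=u)$ span a finite-dimensional space of continuous functions. For some integer $L$, the function $w$ lies outside this space. Let $\psi\ne0$ be the residual of its $L^2[1,4]$ projection on the space. For small $\kappa>0$, the outcome means $1/2$ and $1/2+\kappa w\psi$ define two models in $\mathcal P$. They give the same law of $(A,Z,Y)$, because $\psi$ is orthogonal to each $\Pb(Z=z\mid U=\cdot)$. Their effects differ by $\frac\kappa3\int w\psi=\frac\kappa3\int\psi^2>0$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:ext}}

\begin{proof}[Proof of Theorem~\ref{thm:ext}]
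The proofs of Lemma~\ref{lem:suff} and Theorems~\ref{thm:churn} and~\ref{thm:id} use the dynamics in only two ways. Churn is a measurable function of $(\omega,u)$ with bounded coordinates, and Lemma~\ref{lem:null} holds for every finite list of its coordinates. The first property is clear in both settings, so we check the second.

(1) With $t_0=0$ and $t_{N+1}=1$, the density is
\[
\prod_{l=1}^N\lambda_{j_l}(t_l,t_l-t_{l-1},\omega,u)\,\exp\Big(-\sum_{l=0}^N\int_{t_l}^{t_{l+1}}\lambda_{l\bmod2}(t,t-t_l,\omega,u)\,dt\Big).
\]
It is continuous on $\Delta_N$ and bounded by $K^N$. Adding two copies of a date $t\in\{t_0,\dots,t_N\}$ creates two spells of length zero, one in each state. It changes neither the path nor the length of any other spell, including the last. So $F$ is unchanged, and the density is multiplied by $\lambda_0(t,0,\omega,u)\lambda_1(t,0,\omega,u)$. This operation can be iterated.

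(2) The space of histories is now a disjoint union of closed simplices, one for each finite sequence of states. The density is the product of the hazards of the transitions made, times the exponential of minus the integrated total exit hazard. As before, it is bounded and continuous on each simplex. Insert a closed walk that starts at $\omega(t)$, with all its steps dated $t$, after the existing switches dated at most $t$. The path does not change. So $F$ is unchanged, and the density is multiplied by the product of the hazards around the walk. This operation can also be iterated.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:new}]
The proof of Theorem~\ref{thm:churn} applies to the untreated observational units and to both experimental arms. The observational data thus identify $\Gamma$ almost surely under the law of $(S(0),C(0))$. By absolute continuity, they also identify it under the law of $(S(1),C(1))$. Experimental arm $a$ identifies the law of $(S(a),C(a))$, and the integral of $\Gamma$ against this law is $\mu(a)$.
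\end{proof}

\end{document}
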